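# Observability of Boolean control networks under arbitrary inputs: Attaining the weighted pair graph bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhang proved that if every infinite input sequence determines the initial state of a Boolean control network (BCN), then $N_{nd}$ steps suffice, where $N_{nd}$ counts the pairs of distinct states with equal outputs. We study how far this bound can be lowered for BCNs with $N=2^n$ states. For every nonconstant output map, except possibly those whose fibers have sizes $N-1$ and $1$, some BCN with $2n-1$ input nodes needs exactly $N_{nd}$ steps. With one input node, $(1-O(N^{-1/16}))N_{nd}$ steps can be needed when the outputs are any nonempty proper subset of the state nodes, and $N^2/2-O(N^{9/5})$ steps for a suitable single output. Finally, under the Strong Exponential Time Hypothesis, this observability cannot be determined from the transition table in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$, even with one input node and one output node.

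## I. Introduction

In 2009, Cheng and Qi [1] studied the observability of *Boolean control networks* (BCNs) through their algebraic forms. In 2013, Fornasini and Valcher [2] characterized a stronger property, in which every sufficiently long input sequence determines the initial state. This is the property needed by an observer who sees the inputs but cannot choose them.

In 2014, Zhang and Zhang [3] introduced the *weighted pair graph* and used it to determine four types of observability. For two types they also bounded the length of the required input sequences by $N_{nd}$, the number of non-diagonal vertices of the graph [3, Theorems 3.9 and 3.17]. The first of these types only asks that any two states be distinguishable by some input sequence. For it, classical results do better: with $N$ states and $s$ output values, $N-s$ steps suffice by Moore's argument [4], and Hopcroft's algorithm [5] gives a nearly linear test. The second is the type of [2]. We ask whether the pair graph can be improved upon there as well.

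The closest earlier results concern other models. For Mealy machines the corresponding property is definite diagnosability [6]. For the weaker finite-memory property, Gill [7] attained the bound $k(k-1)/2$ with $k$ states and quadratically many inputs, and Newborn [8] attained it with two inputs and two outputs. Béal and Senellart [9] and Trahtman [10] gave quadratic two-letter examples for local and locally testable automata. So quadratic growth is a known phenomenon. However, those examples are not required to keep trajectories from merging, and they are not subject to a prescribed output map on states. Moving the output of a Mealy machine into its state multiplies the number of states and loses tightness. To our knowledge, it was not known whether $N_{nd}$ is tight for a general output map, even to leading order.

Call the number of steps needed under the worst input sequence the *horizon*. We prove the following.

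1. For every nonconstant output map whose fiber sizes are not $(N-1,1)$, the largest finite horizon is exactly $N_{nd}$, provided $2n-1$ input nodes are allowed (Theorem 3.3).
2. With one input node, a finite horizon of $(1-o(1))N_{nd}$ is possible whenever $N_{nd}/N\to\infty$ and at least $\gamma N^{4/5}$ states lie outside the largest fiber, where $\gamma$ is an absolute constant (Theorem 4.4). It is also possible when the outputs are $q$ of the state nodes, uniformly in $1\le q<n$. Among all single-input single-output BCNs, the largest finite horizon is $N^2/2-O(N^{9/5})$ (Theorem 4.5).
3. Under the Strong Exponential Time Hypothesis (SETH), the exponent $2$ in the running time of the pair graph test is optimal for single-input single-output BCNs given by transition tables (Theorem 5.1).

Without inputs, a finite horizon is at most $N-s$. Thus one input node already raises the worst case from linear to the full quadratic bound, including its leading constant. The proof of this fact is the main construction of the paper.

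Section II collects preliminaries. Sections III, IV and V prove the three results in turn, and Section VI lists what remains open.

## II. Preliminaries

### A. Notations

- $[i,j]$: the set of integers from $i$ to $j$
- $\delta_N^i$: the $i$-th column of the identity matrix $I_N$
- $\Delta_N$: the set $\{\delta_N^1,\dots,\delta_N^N\}$
- $\delta_N[i_1,\dots,i_k]$: the logical matrix with columns $\delta_N^{i_1},\dots,\delta_N^{i_k}$

All constants in $O(\cdot)$ are absolute, except that running times in Section V may depend on the algorithm.

### B. Boolean control networks and their pair graphs

A BCN with $n\ge1$ state nodes, $m$ input nodes and $q$ output nodes has the algebraic form [1]

$$x(t+1)=Lu(t)x(t),\qquad y(t)=Hx(t),\tag{1}$$

where $x\in\Delta_N$, $u\in\Delta_M$, $y\in\Delta_Q$, and $N=2^n$, $M=2^m$, $Q=2^q$. Choosing the logical matrix $L$ amounts to choosing an arbitrary map $\Delta_N\to\Delta_N$ for each of the $M$ inputs. We describe our BCNs by these maps.

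The nonempty fibers $C_1,\dots,C_s$ of $H$ are called *classes*. Their sizes are $k_1\ge\dots\ge k_s$. A *pair* is a two-element subset of a class, so the number of pairs is

$$N_{nd}=\sum_{c=1}^s\binom{k_c}{2}.$$

An input either *merges* a pair (sends both states to one state), *splits* it (sends them to different classes), or maps it to a pair. The *pair graph* has the pairs as vertices, and an edge $e\to e'$ labeled $u$ whenever input $u$ maps $e$ to $e'$. It is the non-diagonal part of the weighted pair graph of [3].

**Definition 1.** The *horizon* $T$ of BCN (1) is the least $\tau\ge0$ such that, for every input sequence $u_0\dots u_{\tau-1}$, the map $x_0\mapsto y_0\dots y_\tau$ is injective. If there is no such $\tau$, then $T=\infty$. The BCN is called *observable* if $T<\infty$.

By [3, Theorem 3.17], this is the observability of [2]. The next proposition restates [3, Theorems 3.15 and 3.17] in the form we need.

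**Proposition 2.1.** *BCN (1) is observable iff no input merges a pair and the pair graph is acyclic. In that case $T$ is the largest number of vertices on a path of the pair graph. In particular, $T\le N_{nd}$.*

*Proof.* If some input merges a pair, no sequence beginning with that input distinguishes its states. Suppose no pair is merged. Then a sequence of length $\tau$ fails to distinguish $x\ne x'$ iff $\{x,x'\}$ is a pair and the sequence labels a walk with $\tau+1$ vertices starting there. The assertions follow. ∎

### C. Partial automata

When $m=1$, we call the two inputs $a$ and $b$.

**Definition 2.** A *block* is a finite set with two injective partial self-maps $a,b$. Its *defect* is the largest number of states at which one of the two maps is undefined. Its *pair graph* has all two-element subsets as vertices, with an edge from $e$ to its image under each letter defined on both states of $e$. The block is *local* if this graph is acyclic.

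Traversing a cycle of a pair graph twice returns each of the two states to itself. So a cycle yields two closed walks that have the same label and occupy different states at every time.

The following proposition completes partial maps to a BCN without creating cycles of pairs.

**Proposition 2.2.** *Fix $H$ and a partition $\Delta_N=Y\cup Z$ such that $Z$ meets at least two classes. Let $a,b$ be partial self-maps of $Y$ satisfying the following.*

1. *For each class $C$, each letter is injective where defined on $Y\cap C$, and is undefined at no more than $|Z\setminus C|$ states of $Y\cap C$.*
2. *No closed walk in $Y$ has $H(Z)$ as its set of outputs.*

*Then $a,b$ extend to a single-input BCN in which no pair is merged, and every cycle of the pair graph lies in $Y$ and uses only the original transitions.*

*Proof.* Arrange $Z$ on a circle so that each nonempty $Z\cap C$ is an arc, and let $\sigma$ be the successor map. Both letters act on $Z$ as $\sigma$. For each letter and class $C$, send the states of $Y\cap C$ at which the letter is undefined injectively into $\sigma(Z\setminus C)$. This set is disjoint from $Y$ and from $\sigma(Z\cap C)$. Hence each letter is injective on each class.

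Consider the two closed walks given by a cycle of pairs. They have the same output sequence. No transition leaves $Z$, so each walk lies wholly in $Y$ or wholly in $Z$.

Suppose one lies in $Z$. It goes around the whole circle, so its set of outputs is $H(Z)$. By condition 2, the other also lies in $Z$. Fix a class meeting $Z$. Exactly one step of the circle enters this class from outside. When the first walk takes that step, the second must take it too, because their outputs agree. The walks then coincide, a contradiction. Thus both lie in $Y$, where all transitions between states are original ones. ∎

## III. Attaining the bound exactly

We order all pairs linearly so that every edge goes forward and each pair has an edge to its successor. Like Gill [7], we use quadratically many inputs. The difficulty is that each input must be injective on each class. If one class contains almost all states, every input must keep almost all pairs unsplit and move all of those forward.

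### A. Ordering the pairs of one class

Let $k\ge2$ and $K=\binom k2$.

**Algorithm 3.1.**

1. List the two-element subsets of $[1,k]$ as $e_1,\dots,e_K$ by increasing sum. Break ties by increasing difference when the sum is odd, and by decreasing difference when it is even.
2. For $j<K$, write $e_j=\{x<y\}$ and $e_{j+1}=\{x'<y'\}$. Set $\varphi_j(x)=x'$ and $\varphi_j(y)=y'$. Take the other points of $[1,k]$ in decreasing order, and give each the largest value in $[1,k+2]$ not yet used.
3. Set $\varphi_K(z)=z+2$.
4. Make each $\varphi_j$ undefined wherever its value exceeds $k$.

**Proposition 3.2.** *Each $\varphi_j$ is an injective partial self-map of $[1,k]$, undefined at no more than two points. If it is defined on both points of $e_i$, then $\varphi_j(e_i)=e_{i'}$ for some $i'>i$. Moreover, $\varphi_j(e_j)=e_{j+1}$ for $j<K$, and $\varphi_K$ is undefined exactly on $e_K$.*

*Proof.* Only the inequality $i'>i$ for $j<K$ and $i\ne j$ needs an argument.

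First, $|x'-x|\le1$ and $|y'-y|\le1$. Indeed, within one sum the two points move by one in opposite directions. When the sum increases, we pass from a widest subset to a widest one, or from a narrowest to a narrowest one. In either case one point increases by one and the other stays fixed.

Next, let $z\notin e_j$. Step 2 treats

$$k-z+1-|e_j\cap[z,k]|$$

points outside $e_j$ that are at least $z$. The number of available values that are at least $z+2$ is

$$k-z+1-|e_{j+1}\cap[z+2,k+2]|.$$

The second number is at least the first, since $x'\le x+1$ and $y'\le y+1$. Hence $z$ receives a value of at least $z+2$.

Thus one point of $e_i$ increases by at least two, and the other decreases by at most one. The sum increases, so $i'>i$. ∎

### B. Prescribed output maps

**Theorem 3.3.** *Let $H$ be nonconstant, with class sizes other than $(N-1,1)$. Then there is an observable BCN with output map $H$, $2n-1$ input nodes, and horizon exactly $N_{nd}$.*

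*Proof.* Number the inputs $1,\dots,M$. Note that $M=N^2/2\ge\binom{k_1}{2}$. By Proposition 2.1, it suffices to make every input injective on every class, and to order the pairs so that all edges go forward and consecutive pairs are joined by an edge.

*Case $s\ge3$.* Identify each $C_c$ with $[1,k_c]$ and put $K_c=\binom{k_c}{2}$. Order the pairs by class index, and within each class by Algorithm 3.1.

If $k_c\ge2$, let input $j$ act within $C_c$ as $\varphi_{\min(j,K_c)}$ wherever this is defined. At most two states of $C_c$ remain.

- If $j\ge K_c$, $c<s$ and $k_{c+1}\ge2$, they form the last pair of $C_c$. Send them onto the first pair of $C_{c+1}$.
- Otherwise, send them to distinct classes other than $C_c$.

Map singleton classes arbitrarily. Proposition 3.2 gives all the required properties.

*Case $s=2$.* Here $k_1\ge k_2\ge2$. Identify $C_1$ with $[1,k_1]$ and fix distinct $\beta_1,\beta_2\in C_2$. Order the pairs in five groups, with any order inside the first three:

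- (I) pairs of $C_2$ containing neither $\beta_1$ nor $\beta_2$;
- (II) pairs containing $\beta_2$ but not $\beta_1$;
- (III) pairs containing $\beta_1$ but not $\beta_2$;
- (IV) the pairs $e_1,\dots,e_K$ of $C_1$, where $K=\binom{k_1}{2}$;
- (V) the pair $\{\beta_1,\beta_2\}$.

On $C_1$, input $j$ acts as $\varphi_{\min(j,K)}$ and sends the remaining states injectively into $\{\beta_1,\beta_2\}$. Every edge out of group IV goes forward, and each pair of that group has an edge to its successor.

If $k_2=2$, groups I–III are empty. Let every input fix $\beta_2$ and send $\beta_1$ into $C_1$, and we are done.

If $k_2\ge3$, groups II and III are nonempty. For each pair $e$ in groups I–III, with successor $e'$, define an injection $\psi_e:C_2\to\Delta_N$ as follows.

- If $e$ is in group I, then $\beta_1\notin e'$. Send $e$ onto $e'$, send $\beta_2$ to $\beta_1$, and send all other states into $C_1$.
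- If $e$ is in group II or III and $e'\subset C_2$, send $e$ onto $e'$ and all other states into $C_1$.
- If $e$ is the last pair of group III, fix $\beta_2$ and send all other states into $C_1$, with $e$ going onto $e_1$.

These injections exist because $k_2\le k_1$. Each splits the pair in group V. Every pair of $C_2$ sent into $C_1$ therefore moves forward. The only pairs other than $e$ that stay in $C_2$ arise in the first rule, and they move from group II to group III or V. So all edges go forward.

There are fewer than $M$ maps $\psi_e$. Let every input act on $C_2$ as one of them, using each at least once. ∎

**Corollary 3.4.** *Let $N\ge4$, and allow any number of input nodes.*

1. *If the outputs are $q$ of the state nodes, $1\le q<n$, the largest finite horizon is $2^{n-1}(2^{n-q}-1)$.*
2. *Among BCNs with exactly $s$ output values, $3\le s\le N$, it is $\binom{N-s+1}{2}$.*
3. *Among all BCNs, it lies between $\binom{N-2}{2}+1$ and $\binom{N-1}{2}$.*

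*Proof.* In item 1 there are $2^q$ classes of size $2^{n-q}$. For fixed $s$, convexity shows that $N_{nd}$ is largest for the sizes $(N-s+1,1,\dots,1)$. This gives item 2. It also gives the upper bound in item 3, since a constant output is never observable. The sizes $(N-2,2)$ give the lower bound. ∎

**Example 3.5.** Let $H=\delta_2[1,1,1,1,1,1,2,2]$. Writing $ij$ for $\{\delta_8^i,\delta_8^j\}$, the order of the pairs is

$$12,\ 13,\ 23,\ 14,\ 15,\ 24,\ 34,\ 25,\ 16,\ 26,\ 35,\ 45,\ 36,\ 46,\ 56,\ 78.$$

The seventh input may be taken as $\delta_8[4,6,2,5,7,8,1,8]$. Its edges are $34\to25$, $12\to46$, $13\to24$, $23\to26$, $14\to45$, $24\to56$ and $56\to78$. The resulting BCN has horizon $16$, although every constant input determines its initial state within $6$ steps.

## IV. Attaining the bound asymptotically with one input node

With only two inputs, we can no longer assign an input to each pair. We first build a local block in which a few long paths cover almost all pairs. We then join these paths, using a vanishing proportion of additional states.

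### A. The core

Fix $r\ge2$, and put $p=r^4$ and $\ell=p+2r$. The *core* has states $(i,t)$, with *level* $i\in[1,r]$ and *phase* $t\in[0,\ell]$. Its only transitions are

$$\begin{aligned}
a&:\ (i,t)\mapsto(i,\ t-1) && (t\ge1),\\
b&:\ (i,t)\mapsto(i+1,\ p-t) && (i\le r-1,\ 2\le t\le p-2),\\
b&:\ (i,0)\mapsto(i-1,\ p+i-1) && (i\ge2).
\end{aligned}\tag{2}$$

Both letters are injective. Also, *no walk of the core is labeled $b^r$*. Indeed, the third rule leads to a state where $b$ is undefined, while the second raises the level and keeps the phase in $[2,p-2]$.

**Proposition 4.1.** *The vertices of the pair graph of the core have a linear order in which every edge goes forward. Moreover, there are paths $P_1,\dots,P_\kappa$, with $1\le\kappa\le r^3$, such that:*

1. *every vertex of $P_\nu$ precedes every vertex of $P_{\nu+1}$;*
2. *neither state of the first vertex of $P_\nu$ lies in the image of $b$, and $b$ is undefined at both states of its last vertex;*
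3. *the paths together have at least $(r-1)^2p(p-3)/2$ vertices.*

*Proof.* The vertex $\{(i,t),(j,t')\}$ has *height* $i+j$ and *gap* $|t-t'|$. By (2), there are four kinds of edges.

- (E1) An $a$-edge keeps the height and the gap, and lowers both phases.
- (E2) A $b$-edge from two nonzero phases keeps the gap and raises the height by $2$.
- (E3) A $b$-edge from exactly one zero phase has the form
$$\{(i,0),(j,g)\}\to\{(j+1,\ p-g),\ (i-1,\ p+i-1)\}.$$
It keeps the height and raises the gap by $i-1\ge1$.
- (E4) A $b$-edge from $\{(i,0),(j,0)\}$ raises the gap from $0$ to $|i-j|>0$.

For $1\le g\le\ell$, let the *diagonal* $D(i,j,g)$ be the $a$-labeled path with vertices

$$\{(i,t),(j,t+g)\},\qquad t=\ell-g,\dots,1,0.$$

The diagonals partition the vertices of positive gap. Call $D(i,j,g)$ *active* if $i\ge2$, $j\le r-1$ and $2\le g\le p-2$.

The edges (E3) start exactly at the last vertices of the active diagonals. The one from $D(i,j,g)$ enters the *successor* diagonal $D(j+1,i-1,g+i-1)$ at position $t=p-g$. The successor map is injective, raises the gap and keeps the height. It therefore partitions the diagonals into maximal sequences of constant height, which we call *strands*. Order the strands by height, breaking ties arbitrarily.

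*The order.* Put the vertices of gap zero first, by increasing height and then decreasing phase, with remaining ties broken arbitrarily. Order the other vertices by strand, then by diagonal within the strand, then by decreasing $t$. Each of (E1)–(E4) goes forward.

*The paths.* Consider a strand with at least two diagonals.

Its first diagonal $D(i,j,g)$ is active. If $g-j\ge2$, it would be the successor of the active diagonal $D(j+1,i-1,g-j)$. Hence $g\le j+1\le r$, and there are at most $r^3$ such strands. The first vertex of this diagonal has phases $\ell-g$ and $\ell$. Both are at least $p+r$, whereas the image of $b$ has phases at most $p+r-1$.

The last diagonal $D(i',j',g')$ of the strand is a successor, so $i'\ge2$, $j'\le r-1$ and $g'\ge3$. It is not active, so $g'\ge p-1$. It is entered at a position $t\ge2$. Its vertex at $t=1$ has phases $1$ and $g'+1\ge p$, and $b$ is undefined at both.

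Follow edges (E1) and (E3) from the first vertex of the strand to this vertex at $t=1$. The resulting paths, in the order of their strands, satisfy items 1 and 2.

*The count.* Every active diagonal $D(i,j,g)$ belongs to such a strand. The path follows it down to $t=0$, starting from $t=\ell-g$ if it is first in its strand, and from $t=p-g+j$ otherwise. So it contributes at least $p-g$ vertices. The total is at least

$$(r-1)^2\sum_{g=2}^{p-2}(p-g)=\frac{(r-1)^2p(p-3)}2.\qquad∎$$

### B. Joining the paths

A new transition between states affects many pairs, so it can create cycles. We use connections that one state can traverse only if its partner traverses a matching connection at the same time.

**Algorithm 4.2.**

1. Add two *terminal* states with no outgoing transitions. Regard them as a one-vertex path $P_{\kappa+1}$.
2. Choose distinct words $c_1,\dots,c_\kappa\in\{a,b\}^{3r}$, and set
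$$W_\nu=b\,a\,c_\nu\,a\,b^{4r}\,a\,c_\nu\,a\,b.$$
The factor $b^{4r}$ is called the *central run*.
3. For each $\nu\le\kappa$, match the two states of the last vertex of $P_\nu$ with the two states of the first vertex of $P_{\nu+1}$. Join each state to its match by a path labeled $W_\nu$ through new states. These two paths are the *corridors of index $\nu$*.
4. Among corridors with the same start, identify states reached by equal prefixes. Among corridors with the same end, identify states from which equal suffixes remain.

Corridors with the same start have different indices, so they separate within the first copy of $c_\nu$. Likewise, corridors with the same end join only within or after the second copy. Together with Proposition 4.1(2), this shows that each state has at most one outgoing and at most one incoming transition for each letter. So the result is a block. The central parts of the corridors are disjoint, so a walk that leaves the core and returns to it reads one entire corridor in between.

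**Proposition 4.3.** *There is an absolute constant $\gamma\ge1$ with the following property. For every $k\ge2$, some local block has at most $k$ states, defect at most $\gamma k^{4/5}$, and a path of at least $k^2/2-\gamma k^{9/5}$ vertices in its pair graph. Moreover, $b$ is undefined at both states of the last vertex of this path.*

*Proof.* We first show that the block of Algorithm 4.2 is local. Otherwise there are two bi-infinite periodic walks with the same label, occupying different states at every time. Neither visits a terminal state, and neither stays inside corridors forever.

We claim that whenever one walk traverses a corridor of index $\nu$, the other traverses the other corridor of index $\nu$ during the same time interval.

Consider the $4r$ steps in which the first walk reads its central run. They form a maximal run of $b$'s in the common label. Suppose that during these steps the second walk reads no letter of a central run. It cannot read a letter of a copy of some $c_{\nu'}$, because that copy has length $3r$ and is bordered by $a$'s. It can read the first letter of a corridor only at the last of these steps, since that letter is followed by $a$. Similarly, it can read the last letter of a corridor only at the first step. Hence it takes at least $4r-2\ge r$ consecutive $b$-transitions of the core, which is impossible.

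So the two walks read overlapping central runs. Both are maximal runs of the common label, and therefore coincide in time. All words $W_\nu$ have the same length and the same position of the central run. Thus the two corridors are traversed simultaneously and have the same label, hence the same index. The walks are distinct, which proves the claim.

By the claim, the cycle consists of edges of the core and of jumps from the end of some $P_\nu$ to the start of $P_{\nu+1}$. All of these go forward in the order of Proposition 4.1, a contradiction. Hence the block is local.

Next we count. There are at most $2r^3$ corridors, each of length $10r+6$, so the block has at most $r^5+Cr^4$ states for an absolute constant $C$. In the core, $a$ is undefined at $r$ states and $b$ at $O(p+r^2)$ states. So the defect of the block is $O(r^4)$. The corridors join $P_1,\dots,P_{\kappa+1}$ into one path with at least $r^{10}/2-O(r^9)$ vertices, ending at the terminal states.

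For large $k$, take the largest $r$ with $r^5+Cr^4\le k$. Then $r^5=k-O(k^{4/5})$, and the stated bounds follow. For the finitely many remaining $k$, take two states without transitions and enlarge $\gamma$. ∎

### C. Single-input networks

**Theorem 4.4.** *Let $\gamma$ be as in Proposition 4.3, and let $H$ satisfy $N-k_1\ge\gamma k_1^{4/5}$. Then some observable single-input BCN with output map $H$ has horizon*

$$T\ \ge\ N_{nd}-O\Big(\sum_{c=1}^s k_c^{9/5}\Big).\tag{3}$$

*If also $N_{nd}\ge N$, then $T\ge\big(1-O((N/N_{nd})^{1/5})\big)N_{nd}$.*

*Proof.* Put $d=\lceil\gamma k_1^{4/5}\rceil$. Reserve $d$ states outside $C_1$ and $\min(d,k_1)$ states in $C_1$. Let $k_c'$ be the number of unreserved states of $C_c$. Whenever $k_c'\ge2$, place on these states a block given by Proposition 4.3 for $k=k_c'$. Let $Y$ be the union of the blocks and $Z$ its complement.

Order the blocks by class index. For each block but the last, extend $b$ so that it sends the last vertex of the long path onto the first vertex of the long path in the next block. These images lie in another class, so $b$ remains injective on each class.

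We check the hypotheses of Proposition 2.2. The set $Z$ meets at least two classes. A block in $C_1$ has defect at most $d\le|Z\setminus C_1|$. A block in any other class $C_c$ has defect at most $\min(d,k_1)\le|Z\setminus C_c|$. Every closed walk in $Y$ stays in one block, so it has only one output.

In the completed BCN, no pair is merged, and any cycle of pairs would lie in one block. The blocks are local, so the BCN is observable. Concatenating their paths gives

$$T\ \ge\ \sum_c\Big(\frac{(k_c')^2}{2}-\gamma k_c^{9/5}\Big)\ \ge\ N_{nd}-2dk_1-\gamma\sum_c k_c^{9/5}.$$

Here classes without a block contribute nonpositive terms, and the second inequality holds because at most $2d$ states were reserved. This proves (3).

Finally, Hölder's inequality gives

$$\sum_c k_c^{9/5}\le\Big(\sum_c k_c^2\Big)^{4/5}N^{1/5}=(2N_{nd}+N)^{4/5}N^{1/5},$$

which yields the last assertion. ∎

**Theorem 4.5.**

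1. *Among BCNs with $N$ states, one input node and one output node, the largest finite horizon is $N^2/2-O(N^{9/5})$.*
2. *If the outputs are any $q$ of the state nodes, $1\le q<n$, then some observable single-input BCN has horizon at least $(1-O(N^{-1/16}))N_{nd}$, uniformly in $q$.*

*Proof.* We may assume that $N$ is large. For the remaining $N$, any observable BCN will do, and Proposition 2.2 with $Y=\emptyset$ supplies one.

For item 1, apply Theorem 4.4 to two classes with $k_2=\lceil\gamma N^{4/5}\rceil$. The upper bound follows from Proposition 2.1.

For item 2, there are $Q$ classes of size $k=N/Q\ge2$, and $N-k\ge N/2$. If $k\ge N^{5/16}$, then (3) has relative error $O(k^{-1/5})=O(N^{-1/16})$.

Suppose $k<N^{5/16}$, and put $K=\binom k2$. Then

$$\frac{K+2}{Q}=O\Big(\frac{k^3}{N}\Big)=O(N^{-1/16}),$$

so $Q-2>K$. Let $Z$ consist of the last two classes. Write the other states as $(c,z)\in[1,Q-2]\times[1,k]$, where $c$ is the class. Using Algorithm 3.1, define the following transitions.

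- For $c<K$, letter $a$ sends $(c,z)$ to $(c+1,z)$, and $b$ sends it to $(K+1,\varphi_c(z))$.
- For $c=K$, both letters send it to $(K+1,\varphi_K(z))$.
- For $K<c<Q-2$, both letters send it to $(c+1,z)$.
- For $c=Q-2$, both letters send it to $(1,z)$.

Each letter is undefined at no more than two states of each of these classes, and their outputs avoid $H(Z)$. So Proposition 2.2 applies. Every closed walk outside $Z$ uses some $\varphi_j$, and all its other steps fix $z$. By Proposition 3.2, there is no cycle of pairs.

Start from $e_1$ in class $K+1$, and apply $\varphi_1,\dots,\varphi_{K-1}$ in successive rounds. This path visits every pair in the classes $K+1,\dots,Q-2$. Hence $T\ge K(Q-K-2)$, while $N_{nd}=KQ$. ∎

**Remark 4.1.** In all these BCNs, two trajectories from distinct states stay distinct as long as their outputs agree. So the same lower bounds hold for the number of steps needed to determine the *current* state under arbitrary inputs, that is, for the reconstructibility of [2] (see also [11]).

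## V. The time needed to determine observability

For a single-input BCN given by its transition table, Proposition 2.1 yields a test with $O(N^2)$ operations. We show that the exponent is optimal under SETH.

The *Orthogonal Vectors* problem asks, given $\alpha^1,\dots,\alpha^v,\beta^1,\dots,\beta^v\in\{0,1\}^D$, whether some $\alpha^i$ and $\beta^j$ have no common coordinate equal to $1$. Williams [12] showed that an algorithm with running time $v^{2-\varepsilon}D^{O(1)}$, for some $\varepsilon>0$, would refute SETH. Our reduction adapts the approach used for automata intersection and ambiguity by Wehar [13] and Drabik et al. [14]. Here we must also avoid merging pairs.

**Theorem 5.1.** *Assume SETH. For no $\varepsilon>0$ can observability be determined from the transition table in time $O(N^{2-\varepsilon})$, even for single-input BCNs whose output is the first state node.*

*Proof.* Let $\lambda=\lceil\log_2v\rceil$, and choose distinct words $w_1,\dots,w_v\in\{a,b\}^\lambda$. We use patterns over $\{a,b,*\}$, where $*$ matches either letter. Obtain $\hat\alpha^i$ from $\alpha^i$ by replacing $1$ with $a$ and $0$ with $*$. Obtain $\hat\beta^j$ from $\beta^j$ by replacing $1$ with $b$ and $0$ with $*$. Form the $2v$ patterns

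$$w_i\,*^{\lambda}\,\hat\alpha^i\quad(i\in[1,v]),\qquad *^{\lambda}\,w_j\,\hat\beta^j\quad(j\in[1,v]).$$

Two of them match a common word iff they come from different lists and their vectors are orthogonal.

For each pattern $z_1\dots z_\mu$, build a directed cycle whose edges read

$$b\,b\,a\,z_1\,a\,z_2\cdots a\,z_\mu\,a,$$

where an edge marked $*$ carries both letters. The disjoint union of these cycles is a block $Y$ with $O(v(D+\log v))$ states.

Along any walk, the factor $bb$ occurs exactly at the beginning of a cycle. So two bi-infinite walks with the same label are always at the same position of their cycles. If they are distinct, they lie on different cycles whose patterns match a common word. Conversely, such a common word gives a cycle of pairs. Hence $Y$ is local iff there is no orthogonal pair.

Let $N$ be the least power of two with $N/2>|Y|$, and take the first state node as output. Place $Y$ inside one class, and let $Z$ consist of all other states. Proposition 2.2 applies, and the completed BCN is observable iff $Y$ is local. Its table can be built in nearly linear time, and $N=O(v(D+\log v))$. A test with running time $O(N^{2-\varepsilon})$ would therefore refute SETH by [12]. ∎

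## VI. Concluding remarks

For observability under arbitrary inputs, the bound $N_{nd}$ of [3] cannot be lowered by even one step for any output map covered by Theorem 3.3. For the output maps in Theorem 4.5, a single input node already attains it to leading order. Under SETH, the exponent in the running time of the pair graph test is optimal as well.

One family of output maps is not settled here: those with class sizes $(N-1,1)$, such as the conjunction of all state nodes. This is the only reason for the gap of $N-3$ in Corollary 3.4(3). We conjecture that the horizon is $O(N)$ for observable BCNs with these outputs. If so, the largest finite horizon is exactly $\binom{N-2}{2}+1$ for all large $N$. We also do not know how few input nodes suffice to attain $N_{nd}$ exactly.
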